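\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\fC}{\mathfrak C}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
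\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact Contraction Factors and Convergence Thresholds\\ for Splitting Compositions of Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triangular splitting of Qu, Wu, and Chaffey solves $0\in Hx+A(Bx)-b$ using the resolvents of two maximal monotone operators $A,B$, a Lipschitz map $H$, and an extrapolation parameter $\theta$. Their gain-matrix theorem is sharp for $\theta\in[-1,0]$, and its sharpness for positive $\theta$ was left open. We determine the optimal contraction factor for every real $\theta$. It is the root of a scalar equation, it holds for the whole problem class in one Hilbert norm, and it is attained by a linear problem in the plane. For every $\theta\in(0,1]$ and every nonzero coupling bound, it is strictly smaller than the gain-matrix factor. We also determine the optimal contraction factor for multiport systems.

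For strongly monotone factors and an explicit range of stepsizes, the sufficient condition $(1+2\theta)L_H<\mu_A\mu_B$ is replaced by the necessary and sufficient condition $L_H<\mu_A\mu_B$. When $A$ and $B$ are subdifferentials, convergence can persist after uniform contraction is lost. We find the exact convergence threshold in this case as well, for all stepsizes and all $\theta$.
\end{abstract}

\section{Introduction}

Splitting methods reduce an inclusion to evaluations of its constituent operators, and their classical theory rests on monotonicity of the assembled problem \cite{BC}. Monotonicity is usually lost when two monotone operators are composed. Such compositions occur in coupled convex equilibria and in circuits with nonlinear storage elements, which led Qu, Wu, and Chaffey \cite{QWC} to the inclusion
\begin{equation}\label{eq:problem}
0\in Hx+A(Bx)-b
\end{equation}
on a real Hilbert space $\cX$. Here $A$ and $B$ are maximal monotone and $H$ is $L_H$-Lipschitz. They lift \eqref{eq:problem} to the system $b\in Ay+Hx$, $y\in Bx$, and apply a warped resolvent \cite{BuiC} with a triangular kernel. The result is the iteration
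\begin{equation}\label{eq:alg}
y^{k+1}=J_{\alpha A}(y^k-\alpha Hx^k+\alpha b),\qquad
x^{k+1}=J_{\beta B}\bigl(x^k+\beta((1+\theta)y^{k+1}-\theta y^k)\bigr),
\end{equation}
which we write as $z^{k+1}=Tz^k$ with $z=(y,x)$. The fixed points of $T$ are the solutions of the lifted system. We determine exactly what the component bounds imply about $T$.

\subsection{Relation to existing convergence results}

Suppose that $\Lip(J_{\alpha A})\le\ell_A$, $\Lip(J_{\beta B})\le\ell_B$, and $\theta\in[-1,1]$. The main theorem of \cite[Section~4.1]{QWC} majorizes the increments of $T$ by a nonnegative matrix $L_\theta$, and obtains every Lipschitz factor above $\rho(L_\theta)$ in a weighted norm. The condition $\rho(L_\theta)<1$ reads
\begin{equation}\label{eq:old}
\alpha\beta L_H(1+\theta+|\theta|)<(\ell_A^{-1}-1)(\ell_B^{-1}-1).
\end{equation}
It is sharp for $\theta\in[-1,0]$. For $\theta\in(0,1]$, \cite[Section~4.2]{QWC} finds a gap on one family of rotations and leaves the general question open. A multiport version of that paper \cite[Theorem~3.2 and Proposition~3.3]{QWCm} extends the certificate to direct sums. It has the same factor $1+\theta+|\theta|$, and its necessity statement again concerns nonpositive $\theta$. These are the closest results known to us.

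For a positive scalar $H$ and subdifferential factors, \eqref{eq:alg} is a Chambolle--Pock iteration \cite{CP}, whose dependence on $\theta$ is studied in \cite{BUG,Upa}. Those analyses use the saddle structure, which a general Lipschitz coupling lacks. Tight factors for splitting monotone sums, with planar worst cases, appear in \cite{Gis,RTBG}. The representation of operator classes by regions of $\CC$ is the scaled relative graph of Ryu, Hannah, and Yin \cite{RHY}; see \cite{LYR} for its use with three operators.

Our upper bounds use the quadratic-constraint approach of Lessard, Recht, and Packard \cite{LRP} in frequency-domain form, as Gannot \cite{Gan} does for gradient methods. Van Scoy and Lessard \cite{VSL} construct worst-case trajectories for abstract systems of such constraints. Here we give explicit multipliers for the two resolvents and prove that the resulting bound is attained by a problem of the form \eqref{eq:problem}.

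\subsection{Convergence mechanism and consequences}

On a geometric sequence with $y^k=\xi y^{k+1}$, extrapolation multiplies $y^{k+1}$ by
\begin{equation}\label{eq:m}
m_\theta(\xi):=1+\theta-\theta\xi .
\end{equation}
For $\theta>0$, this factor is largest on alternating sequences, whereas the resolvent recursions amplify nonoscillating sequences most. Condition \eqref{eq:old} multiplies these worst cases together, although they occur at different phases.

Let $d_A(\xi)$ be the distance from $\xi$ to $\{\zeta\in\CC:\re\zeta\ge1+\alpha\mu_A,\ |\zeta|\ge1/\ell_A\}$, where $\mu_A\ge0$ is a modulus of strong monotonicity of $A$, possibly zero. Define $d_B$ likewise. We prove that, for $L_H>0$, the optimal contraction factor is the unique root $q_\star>\max\{\ell_A,\ell_B\}$ of
\begin{equation}\label{eq:intro-root}
\alpha\beta L_H\max_{|\xi|=1/q}\frac{|\xi|\,|m_\theta(\xi)|}{d_A(\xi)\,d_B(\xi)}=1 .
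\end{equation}
Linear examples show that no smaller factor is possible. The main step is to show that nonlinear operators do no worse. We do this by replacing $d_A^2$ and $d_B^2$ with their tangents at the maximizing phase.

\subsection{Contributions and organization}

Our results are the following. The lower bounds assume dimension at least two.
\begin{enumerate}
\item We determine the optimal contraction factor of \eqref{eq:alg} for all stepsizes, all $\theta\in\R$, and any number of ports (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Optimality holds among all norms, including those adapted to the individual problem.
\item We obtain a necessary and sufficient convergence condition under the hypotheses of \cite{QWC} (Corollary~\ref{cor:criterion}). We answer the open question: the gain matrix is strictly conservative for every $\theta\in(0,1]$ (Corollary~\ref{cor:gap}).
\item For strongly monotone factors, we characterize the parameters for which \eqref{eq:alg} converges up to the solvability boundary $L_H=\mu_A\mu_B$ (Corollary~\ref{cor:strong}).
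\item For subdifferential factors, we determine the exact convergence threshold, which can lie strictly beyond the contraction threshold (Theorem~\ref{thm:convex}).
\end{enumerate}

Section~\ref{sec:class} defines the problem class and its gains. Section~\ref{sec:port} proves a dissipation inequality for one port. Section~\ref{sec:main} gives the contraction and tightness results, and Section~\ref{sec:convex} treats coupled convex equilibria. Appendix~\ref{app:tools} states the standard tools, and Appendix~\ref{app:numbers} derives the numerical values.

\section{Problem classes and phase-resolved gains}\label{sec:class}

In this section, we fix the hypotheses, define the candidate factor $q_\star$, and express the gain matrix in the same terms.

\subsection{The problem class}

We use the multiport setting of \cite{QWCm}. Let $\cX=\bigoplus_{i=1}^n\cX_i$, $A=\bigoplus_iA_i$, and $B=\bigoplus_iB_i$. Port $i$ performs \eqref{eq:alg} with stepsizes $\alpha_i,\beta_i>0$, and $\theta\in\R$ is arbitrary. Fix a nonnegative matrix $K\in\R^{n\times n}$ and constants $\mu_{A,i},\mu_{B,i}\ge0$ and $\ell_{A,i},\ell_{B,i}>0$.

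The class $\fC$ consists of all $(A,B,H,b)$ such that $A_i$ and $B_i$ are maximal monotone with strong monotonicity moduli at least $\mu_{A,i}$ and $\mu_{B,i}$, and
\begin{equation}\label{eq:class}
\Lip(J_{\alpha_iA_i})\le\ell_{A,i},\qquad
\Lip(J_{\beta_iB_i})\le\ell_{B,i},\qquad
\norm{H_ix-H_i\tilde x}\le\sum_jK_{ij}\norm{x_j-\tilde x_j}.
\end{equation}
Set
\[
a_{A,i}:=1+\alpha_i\mu_{A,i},\qquad a_{B,i}:=1+\beta_i\mu_{B,i},\qquad
\ell:=\max_i\max\{\ell_{A,i},\ell_{B,i}\}.
\]
The resolvents are automatically $1/a_{A,i}$- and $1/a_{B,i}$-Lipschitz, so we assume without loss that $a_{A,i}\ell_{A,i}\le1$ and $a_{B,i}\ell_{B,i}\le1$.

For $n=1$ we drop the index and write $K=L_H$; irreducibility of $K$ then means $L_H>0$. The hypotheses of \cite{QWC} are the case $n=1$, $\mu_A=\mu_B=0$. A zero resolvent bound, which forces a constant resolvent, can be replaced by an arbitrarily small positive one.

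\subsection{Port gains}

For $0<a\le R$, let $\cG(a,R):=\{\zeta\in\CC:\re\zeta\ge a,\ |\zeta|\ge R\}$. Put $\cG_{A,i}:=\cG(a_{A,i},1/\ell_{A,i})$ and $d_{A,i}:=\dist(\cdot,\cG_{A,i})$, and similarly for $B$. For $q>\ell$, define
\begin{equation}\label{eq:gain}
\gamma_i(q):=\alpha_i\beta_i\max_{|\xi|=1/q}\frac{|\xi|\,|m_\theta(\xi)|}{d_{A,i}(\xi)\,d_{B,i}(\xi)},\qquad
\Gamma(q):=\diag(\gamma_1(q),\dots,\gamma_n(q)),
\end{equation}
and
\begin{equation}\label{eq:qstar}
q_\star:=\inf\{q>\ell:\rho(\Gamma(q)K)<1\}.
\end{equation}
The distances are given in closed form by \eqref{eq:distance} below, so each $\gamma_i(q)$ is the maximum of an elementary function of one real variable.

\begin{lemma}[The gain equation]\label{lem:gain}
The number $q_\star$ is finite. For $q>\ell$, one has $q>q_\star$ if and only if $\rho(\Gamma(q)K)<1$. If $K$ is irreducible, then $q_\star$ is the unique root of $\rho(\Gamma(q)K)=1$ in $(\ell,\infty)$.
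\end{lemma}

\begin{proof}
Each $\gamma_i$ is positive and continuous, and
\[
q\gamma_i(q)=\alpha_i\beta_i\sup_{\zeta\in\cG_{A,i},\,\zeta'\in\cG_{B,i}}\ \max_{|\xi|=1/q}
\left|\frac{m_\theta(\xi)}{(\zeta-\xi)(\zeta'-\xi)}\right|.
\]
The quotient is holomorphic for $|\xi|<1/\ell$, so $q\gamma_i(q)$ is nonincreasing by the maximum principle. Hence $\rho(\Gamma(q)K)$ is continuous and nonincreasing, tends to zero, and decreases strictly where it is positive. This proves the first two claims.

For the last claim, it suffices to show that $\rho(\Gamma(q)K)\to\infty$ as $q\downarrow\ell$. Suppose $\ell=\ell_{A,i}$; the other case is symmetric. Let $\xi=te^{\ii\omega}$ with $0<t<1/\ell$ and $0<\omega<\pi$. Since $1/\ell+\ii\im\xi\in\cG_{A,i}$, we have $d_{A,i}(\xi)\le1/\ell-t\cos\omega$. Also $d_{B,i}(\xi)\le2/\ell_{B,i}$. The imaginary parts of $m_\theta(\xi)$ and $e^{-\ii\omega}m_\theta(\xi)$ show that $|m_\theta(\xi)|\ge\max\{|\theta|t,|1+\theta|\}\sin\omega$. Therefore
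\[
\liminf_{q\downarrow\ell}\gamma_i(q)\ge C\,\frac{\sin\omega}{1-\cos\omega}
\]
with $C>0$ independent of $\omega$. Letting $\omega\downarrow0$ gives $\gamma_i(q)\to\infty$. The other gains stay bounded away from zero, and $i$ lies on a cycle of the graph of $K$. The product of the entries of $\Gamma(q)K$ along that cycle diverges, and so does the spectral radius.
\end{proof}

\subsection{The comparison matrix}

For $\theta\in[-1,1]$, the matrix $L_\theta$ of \cite{QWC,QWCm} represents the map $(e_y,e_x)\mapsto(e_y^+,e_x^+)$ on $\R^{2n}$ given by
\[
e^+_{y,i}=\ell_{A,i}\bigl(e_{y,i}+\alpha_i(Ke_x)_i\bigr),\qquad
e^+_{x,i}=\ell_{B,i}\bigl(e_{x,i}+\beta_i((1+\theta)e^+_{y,i}+|\theta|e_{y,i})\bigr).
\]
Its diagonal entries give $\rho(L_\theta)\ge\ell$. For $q>\ell$ and $t=1/q$, let $\widehat\Gamma_\theta(q)$ be the diagonal matrix with entries
\begin{equation}\label{eq:gainhat}
\widehat\gamma_i(q):=\frac{\alpha_i\beta_i\,t\,(1+\theta+|\theta|t)}{(1/\ell_{A,i}-t)(1/\ell_{B,i}-t)}.
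\end{equation}

\begin{lemma}\label{lem:comparison}
For $\theta\in[-1,1]$ and $q>\ell$, one has $\rho(L_\theta)<q$ if and only if $\rho(\widehat\Gamma_\theta(q)K)<1$.
\end{lemma}

\begin{proof}
Eliminating $e_y$ shows that a real $q'>\ell$ is an eigenvalue of $L_\theta$ exactly when $1$ is an eigenvalue of $\widehat\Gamma_\theta(q')K$. The entries \eqref{eq:gainhat} decrease continuously to zero as $q$ grows, and the spectral radius of a nonnegative matrix is an eigenvalue. If $q':=\rho(L_\theta)\ge q$, then $\rho(\widehat\Gamma_\theta(q)K)\ge\rho(\widehat\Gamma_\theta(q')K)\ge1$. Conversely, if $\rho(\widehat\Gamma_\theta(q)K)\ge1$, then $\rho(\widehat\Gamma_\theta(q')K)=1$ for some $q'\ge q$, and this $q'$ is an eigenvalue of $L_\theta$.
\end{proof}

The case $q=1$ is \cite[Proposition~3.3]{QWCm}.

\section{Dissipation inequalities for one port}\label{sec:port}

This section shows that $\gamma_i(q)$ bounds the gain of the two nonlinear resolvent recursions connected in series. We first attach a quadratic form to each resolvent and then combine the two forms at a maximizing phase.

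\subsection{Quadratic forms from nearest points}

Fix $0<a\le R$ and $0<t<R$. Write $d:=\dist(\cdot,\cG(a,R))$ and $\eta_*:=\sqrt{R^2-a^2}$. On the circle $|\xi|=t$, the function $d$ depends only on $\re\xi$. Call a point of this circle \emph{regular} unless it equals $-t$ and $\eta_*>0$. For a regular point $\xi_0=c+\ii\eta$ with $\eta\ge0$, set
\begin{equation}\label{eq:multipliers}
(\kappa,\sigma):=
\begin{cases}
(1,\ a-c),&\eta\ge\eta_*,\\
(R/t,\ 0),&\eta<\eta_*,\ c\ge at/R,\\
(\eta_*/\eta,\ a-c\eta_*/\eta),&\eta<\eta_*,\ c<at/R.
\end{cases}
\end{equation}
The form attached to $\xi_0$ is
\begin{equation}\label{eq:Phi}
\Phi(v,p):=\frac{\kappa-1}{\kappa}\bigl(|v|^2-R^2|p|^2\bigr)+\frac{2\sigma}{\kappa}\bigl(\re(v\bar p)-a|p|^2\bigr),\qquad v,p\in\CC.
\end{equation}

\begin{lemma}[Nearest points]\label{lem:nearest}
One has $\kappa\ge1$, $\sigma\ge0$, and $\kappa\Phi(\xi_0,1)=-(\kappa+1)d(\xi_0)^2$. As a function of $c$, the squared distance is continuously differentiable at regular points, with derivative $-2\sigma$. If $\eta_*>0$, then $\sigma\to\infty$ as $c\downarrow-t$.
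\end{lemma}

\begin{proof}
In the first case of \eqref{eq:multipliers}, $c^2<R^2-\eta_*^2=a^2$. In the third, $\eta>0$ and $c/\eta<a/\eta_*$. Thus $\kappa\ge1$ and $\sigma\ge0$ in all cases.

The point $\zeta_0:=\kappa\xi_0+\sigma$ equals $a+\ii\eta$, $R\xi_0/t$, and $a+\ii\eta_*$ in the three cases. Hence $\zeta_0\in\cG(a,R)$ and $\Phi(\zeta_0,1)=0$. For every $\zeta\in\CC$,
\begin{equation}\label{eq:identity}
\kappa\bigl(|\zeta-\xi_0|^2-|\zeta_0-\xi_0|^2\bigr)=|\zeta-\zeta_0|^2+\kappa\Phi(\zeta,1),
\end{equation}
because the two sides have the same quadratic and linear terms and both vanish at $\zeta_0$. Since $\Phi(\cdot,1)\ge0$ on $\cG(a,R)$, the point $\zeta_0$ is nearest to $\xi_0$. Taking $\zeta=\xi_0$ in \eqref{eq:identity} gives the value of $\Phi(\xi_0,1)$.

In the three cases, $d(\xi_0)^2$ therefore equals
\begin{equation}\label{eq:distance}
(a-c)^2,\qquad (R-t)^2,\qquad R^2+t^2-2ac-2\eta_*\sqrt{t^2-c^2},
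\end{equation}
respectively. Each expression has derivative $-2\sigma$, and the formulas for $\sigma$ agree where two cases meet. If $\eta_*>0$, the third case applies near $c=-t$, which gives the final claim.
\end{proof}

The next lemma estimates $\Phi$ in two ways. The first estimate has a constant weight on the input and will be used for $A$. The second has a constant weight on the output and will be used for $B$.

\begin{lemma}[Tangent estimates]\label{lem:tangent}
Let $|\xi|=t$, and put $\delta:=d(\xi_0)$, $s:=2\re(\xi_0-\xi)$, and $D:=\delta^2+\sigma s$. For all $u,p\in\CC$,
\begin{align}
\Phi(\xi p+u,p)&\le|u|^2-D|p|^2,\label{eq:tangentA}\\
\Phi(\xi p+u,p)&\le\delta^2\bigl(|u|^2/D-|p|^2\bigr)\qquad\text{if }D>0.\label{eq:tangentB}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu:=(\kappa-1)\xi+\sigma$. Expanding \eqref{eq:Phi} gives
\[
\kappa\Phi(\xi p+u,p)=(\kappa-1)|u|^2+2\re(\nu p\bar u)+\kappa\Phi(\xi,1)|p|^2 .
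\]
On the circle, $\Phi(\xi,1)$ and $|\nu|^2$ are affine in $\re\xi$. At $\xi_0$ we have $\nu=\zeta_0-\xi_0$, which has modulus $\delta$. With Lemma~\ref{lem:nearest}, this yields
\[
\kappa\Phi(\xi,1)=-\kappa\delta^2-D,\qquad
|\nu|^2=\delta^2-(\kappa-1)\sigma s=\kappa\delta^2-(\kappa-1)D .
\]
Now \eqref{eq:tangentA} follows from $2\re(\nu p\bar u)\le|u|^2+|\nu|^2|p|^2$, and \eqref{eq:tangentB} follows from $2\re(\nu p\bar u)\le|\nu|^2|u|^2/D+D|p|^2$.
\end{proof}

\subsection{A storage function for the two resolvents}

Fix a port and drop its index. Given vectors $y,x,h,y^+,x^+$ in a real Hilbert space, put
\begin{equation}\label{eq:vw}
v:=y-\alpha h,\qquad w:=x+\beta((1+\theta)y^+-\theta y).
\end{equation}
Call the tuple \emph{admissible} if
\begin{equation}\label{eq:admissible}
\norm{y^+}\le\ell_A\norm v,\quad \inner v{y^+}\ge a_A\norm{y^+}^2,\quad
\norm{x^+}\le\ell_B\norm w,\quad \inner w{x^+}\ge a_B\norm{x^+}^2 .
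\end{equation}
For a problem in $\fC$, the difference of two steps of \eqref{eq:alg} is admissible at every port, with $h$ the increment of $H_i$. For a real symmetric $2\times2$ matrix $P$, write
\[
V_P(y,x):=P_{11}\norm y^2+2P_{12}\inner yx+P_{22}\norm x^2 .
\]

\begin{proposition}[Port dissipation inequality]\label{prop:port}
For every $q>\ell$ there is $P\succ0$, depending only on $q$, $\theta$, and the constants of the port, such that every admissible tuple satisfies
\begin{equation}\label{eq:dissipation}
q^{-2}V_P(y^+,x^+)-V_P(y,x)\le\gamma(q)^2\norm h^2-\norm x^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $t=1/q$, and let $\xi_0$ attain the maximum in \eqref{eq:gain}, with $\im\xi_0\ge0$. The maximum is positive, so $m_0:=|m_\theta(\xi_0)|>0$.

\emph{Step 1: the optimality condition.}
On the circle $|\xi|=t$, with $c=\re\xi$,
\[
|m_\theta(\xi)|^2=(1+\theta)^2+\theta^2t^2-2\theta(1+\theta)c .
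\]
At points that are regular for both regions and satisfy $m_\theta\ne0$, Lemma~\ref{lem:nearest} gives
\begin{equation}\label{eq:logder}
\frac{\mathrm d}{\mathrm dc}\log\frac{|m_\theta|}{d_Ad_B}
=\frac{\sigma_A}{d_A^2}+\frac{\sigma_B}{d_B^2}-\frac{\theta(1+\theta)}{|m_\theta|^2}.
\end{equation}
If $\xi_0=-t$ were not regular for one of the regions, the right-hand side would tend to $+\infty$ as $c\downarrow-t$, contradicting maximality. So $\xi_0$ is regular for both. Let $\Phi_A,\Phi_B$ be the attached forms, and evaluate at $\xi_0$ the quantities
\[
\delta_A:=d_A(\xi_0),\quad \delta_B:=d_B(\xi_0),\quad
\varepsilon_A:=\frac{\sigma_A}{\delta_A^2},\quad
\varepsilon_B:=\frac{\sigma_B}{\delta_B^2},\quad
\varepsilon_0:=\frac{\theta(1+\theta)}{m_0^2}.
\]
For $|\xi|=t$, put $s=2\re(\xi_0-\xi)$. By \eqref{eq:logder}, first-order optimality on $[-t,t]$ says that $\varepsilon_0s\le(\varepsilon_A+\varepsilon_B)s$. This includes the case of a maximum at an endpoint. Since $\varepsilon_A,\varepsilon_B\ge0$,
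\begin{equation}\label{eq:key}
\frac{|m_\theta(\xi)|^2}{m_0^2}=1+\varepsilon_0s\le1+(\varepsilon_A+\varepsilon_B)s\le(1+\varepsilon_As)(1+\varepsilon_Bs).
\end{equation}
Moreover, $1+\varepsilon_Bs>0$ whenever $m_\theta(\xi)\ne0$. This is clear for $s\ge0$. For $s<0$ it follows from $1+\varepsilon_Bs\ge1+(\varepsilon_A+\varepsilon_B)s$ and \eqref{eq:key}.

\emph{Step 2: the frequency inequality.}
Let $G:=\beta m_0/(\delta_A\delta_B)$, so that $\gamma(q)=\alpha tG$. With $v,w$ as in \eqref{eq:vw}, define a Hermitian form with real coefficients on $\CC^5$ by
\[
\cF(y,x,y^+,x^+,h):=\gamma(q)^2|h|^2-|x|^2-t^2G^2\,\Phi_A(v,y^+)-t^2\delta_B^{-2}\,\Phi_B(w,x^+).
\]
Suppose that $(y,x)=\xi(y^+,x^+)$ with $|\xi|=t$. Then $v=\xi y^+-\alpha h$ and $w=\xi x^++\beta m_\theta(\xi)y^+$. If $m_\theta(\xi)\ne0$, apply \eqref{eq:tangentA} to $\Phi_A$ and \eqref{eq:tangentB} to $\Phi_B$. The terms in $|h|^2$ and $|x^+|^2$ cancel, and \eqref{eq:key} gives
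\[
\cF\ge t^2G^2\delta_A^2\left(1+\varepsilon_As-\frac{1+\varepsilon_0s}{1+\varepsilon_Bs}\right)|y^+|^2\ge0 .
\]
The polynomial $m_\theta$ has at most one zero, so continuity extends $\cF\ge0$ to the whole circle.

\emph{Step 3: the storage function.}
By the Kalman--Yakubovich--Popov lemma, in the form of Lemma~\ref{lem:kyp}, there is a real symmetric $P$ such that
\begin{equation}\label{eq:lmi}
\cF(y,x,y^+,x^+,h)+V_P(y,x)-t^2V_P(y^+,x^+)\ge0\qquad\text{on }\R^5 .
\end{equation}
Summing over coordinates in an orthonormal basis extends \eqref{eq:lmi} to vectors in any real Hilbert space, with products read as inner products. On an admissible tuple, both $\Phi_A(v,y^+)$ and $\Phi_B(w,x^+)$ are nonnegative. This proves \eqref{eq:dissipation}.

\emph{Step 4: positive definiteness.}
Every scalar tuple with $h=y^+=x^+=0$ is admissible, so \eqref{eq:dissipation} gives $V_P(y,x)\ge x^2$. Next take $y=1$ and $x=h=0$. Choose $y^+\in\{0,\ell_A\}$ so that $w\ne0$, and let $x^+=\ell_Bw$. This tuple is admissible because $a_A\ell_A\le1$ and $a_B\ell_B\le1$. Hence $V_P(1,0)\ge t^2V_P(y^+,x^+)\ge t^2(x^+)^2>0$. The two inequalities together give $P\succ0$.
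\end{proof}

All coefficients of $\cF$ are explicit once $\xi_0$ is known. Thus $P$ can be computed from \eqref{eq:lmi}, a $5\times5$ linear matrix inequality in three unknowns.

\begin{example}
Let $\theta=\alpha=\beta=\mu_A=\mu_B=q=1$ and $\ell_A=\ell_B=1/2$. Then $\xi_0=1$, $\gamma(1)=1$, and $\Phi_A(v,p)=\Phi_B(v,p)=2(vp-2p^2)$ for real arguments. With $V_P(y,x)=(y-x)^2+2x^2$, the left-hand side of \eqref{eq:lmi} equals
\[
(h+y^+)^2+\tfrac12(y-2x+x^+)^2+\tfrac12(y-2y^++x^+)^2 .
\]
So $T$ is nonexpansive for $L_H\le1$ in a norm that couples $y$ and $x$. For the same data, \eqref{eq:old} requires $L_H<1/3$.
\end{example}

\section{Optimal contraction and phase-resolved tightness}\label{sec:main}

We now close the loop through $H$. We first prove the contraction theorem, then construct problems that attain it, and finally derive the convergence thresholds.

\subsection{Global contraction}

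For $z=(y,x)$, let $e(z):=(\norm{y_1},\dots,\norm{y_n},\norm{x_1},\dots,\norm{x_n})\T$.

\begin{theorem}[Global contraction at the optimal factor]\label{thm:upper}
Let $\theta\in\R$. Suppose that $q>q_\star$, or that $K$ is irreducible and $q=q_\star$. There are positive definite $2\times2$ matrices $P_1,\dots,P_n$ such that, in the equivalent Hilbert norm $\norm z_P^2:=\sum_iV_{P_i}(y_i,x_i)$, the following hold for every problem in $\fC$.
\begin{enumerate}
\item For all $z,\tilde z\in\cX^2$,
\begin{equation}\label{eq:contraction}
\norm{Tz-T\tilde z}_P\le q\norm{z-\tilde z}_P .
\end{equation}
\item If $q<1$, then $T$ has a unique fixed point $z^\star$, and
\[
\norm{z^k-z^\star}_P\le q^k\norm{z^0-z^\star}_P,\qquad
\norm{z-z^\star}_P\le\frac{\norm{z-Tz}_P}{1-q}.
\]
\item If $q<1$, then $\rho(L_0)<1$ and, componentwise,
\[
e(z-z^\star)\le(I-L_0)^{-1}N_\theta\,e(z-Tz),\qquad
N_\theta:=\begin{bmatrix}I&0\\|\theta|\diag(\beta_i\ell_{B,i})&I\end{bmatrix}.
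\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gain}, the matrix $\Gamma(q)K$ satisfies the hypothesis of Lemma~\ref{lem:schur}. Hence there are weights $\omega_i>0$ with
\begin{equation}\label{eq:weights}
\sum_i\omega_i\gamma_i(q)^2(Ku)_i^2\le\sum_i\omega_iu_i^2\qquad(u\in\R^n).
\end{equation}
Let $P_i$ be $\omega_i$ times the matrix of Proposition~\ref{prop:port} for port $i$. Apply \eqref{eq:dissipation} to the increments at each port, multiply by $\omega_i$, and sum. This gives
\[
q^{-2}\norm{Tz-T\tilde z}_P^2-\norm{z-\tilde z}_P^2
\le\sum_i\omega_i\bigl(\gamma_i(q)^2\norm{H_ix-H_i\tilde x}^2-\norm{x_i-\tilde x_i}^2\bigr).
\]
The right-hand side is nonpositive by \eqref{eq:class} and \eqref{eq:weights}. This proves part~1. Part~2 follows from the contraction principle and the triangle inequality.

For part~3, taking $\xi=1$ in \eqref{eq:gain} shows that $\Gamma(1)\ge\widehat\Gamma_0(1)$. Lemmas~\ref{lem:gain} and~\ref{lem:comparison} then give $\rho(L_0)<1$. Let $Tz=(y^+,x^+)$, and write the extrapolated signal as $y^++\theta(y^+-y)$. The bounds \eqref{eq:class} give
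\[
e(Tz-z^\star)\le L_0\,e(z-z^\star)+(N_\theta-I)\,e(z-Tz).
\]
By the triangle inequality, $(I-L_0)e(z-z^\star)\le N_\theta e(z-Tz)$. Multiplying by the nonnegative matrix $(I-L_0)^{-1}$ finishes the proof.
\end{proof}

\subsection{Sharpness of the contraction factor}

Different ports may attain their gains at different phases. A time-varying coupling can transfer a signal from one phase to another, as in the necessity theory for scaled small-gain conditions \cite{Sha}. We place all the required couplings at separate locations of one fixed nonlinear map.

\begin{theorem}[Attainment]\label{thm:lower}
Suppose that $\dim\cX_i\ge2$ for all $i$.
\begin{enumerate}
\item There is a problem in $\fC$ for which $T$ has Lipschitz constant at least $q_\star$ in every norm on $\cX^2$.
\item Let $\ell<q\le q_\star$, and suppose that one point $\xi$ attains all $n$ maxima in \eqref{eq:gain}. Then $\fC$ contains a linear problem with $b=0$ for which $T$ acts on an invariant plane as multiplication by $1/\xi$.
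\end{enumerate}
In particular, if $n=1$ and $L_H>0$, some linear problem in $\fC$ has an orbit with $\norm{z^k}=q_\star^k\norm{z^0}>0$.
\end{theorem}

\begin{proof}
If $q_\star=\ell$, take $H=0$, $b=0$, $J_{\alpha_iA_i}=\ell_{A,i}I$, and $J_{\beta_iB_i}=\ell_{B,i}I$. Then $T$ is linear and triangular with eigenvalue $\ell$, which proves part~1. Part~2 is vacuous in this case.

Now let $\ell<q\le q_\star$. Then $r:=\rho(\Gamma(q)K)\ge1$, and $\Gamma(q)Ku=ru$ for some nonzero $u\ge0$. Let $\xi_i$ attain the maximum for port $i$, and let $\zeta_{A,i}\in\cG_{A,i}$ and $\zeta_{B,i}\in\cG_{B,i}$ be nearest to $\xi_i$. Choose a plane $\cE_i\subset\cX_i$, identify it isometrically with $\CC$, and denote the orthogonal projection onto it by $\pi_i$. Let $I+\alpha_iA_i$ act as $\zeta_{A,i}$ on $\cE_i$ and as $1/\ell_{A,i}$ on $\cE_i^\perp$. Define $B_i$ in the same way. These bounded linear operators meet the requirements of $\fC$.

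Consider the sequences in $\cE_i$ given by
\begin{equation}\label{eq:mode}
x_i^k:=u_i\xi_i^{-k},\qquad
y_i^k:=\frac{\zeta_{B,i}-\xi_i}{\beta_im_\theta(\xi_i)}\,x_i^k,\qquad
h_i^k:=-\frac{\zeta_{A,i}-\xi_i}{\alpha_i\xi_i}\,y_i^k .
\end{equation}
Substitution shows that
\begin{equation}\label{eq:modecheck}
\zeta_{A,i}y_i^{k+1}=y_i^k-\alpha_ih_i^k,\qquad
\zeta_{B,i}x_i^{k+1}=x_i^k+\beta_i\bigl((1+\theta)y_i^{k+1}-\theta y_i^k\bigr).
\end{equation}
By \eqref{eq:gain}, $h_i^k=\phi_ix_i^k/\gamma_i(q)$ for a constant $\phi_i$ of modulus one. Put
\[
c_{ij}^{(k)}:=r^{-1}K_{ij}\phi_i(\xi_j/\xi_i)^k,\qquad H_i^{(k)}x:=\sum_jc^{(k)}_{ij}\pi_jx_j .
\]
Then $|c_{ij}^{(k)}|\le K_{ij}$, and $H_i^{(k)}x^k=r^{-1}\phi_i\xi_i^{-k}(Ku)_i=h_i^k$. Let $T^{(k)}$ be the linear iteration map of $(A,B,H^{(k)},0)\in\fC$. By \eqref{eq:modecheck}, $z^{k+1}=T^{(k)}z^k$. Also $\norm{z^k}=q^k\norm{z^0}>0$.

If all $\xi_i$ equal $\xi$, then $T^{(k)}$ does not depend on $k$. It is complex linear on $(\bigoplus_i\cE_i)^2$, and $z^0$ is an eigenvector with eigenvalue $1/\xi$. This proves part~2 and, with Lemma~\ref{lem:gain}, the final assertion.

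For part~1, take $q=q_\star$. Define $\psi:\CC\to\CC$ by $\psi(p)=p$ for $|p|\le1$ and $\psi(p)=\max\{2-|p|,0\}\,p/|p|$ for $|p|\ge1$. Its radial and tangential derivatives are orthogonal and have modulus at most one, so $\psi$ is $1$-Lipschitz. Set
\[
H_ix:=\sum_j\sum_{k\ge0}c_{ij}^{(k)}\psi(\pi_jx_j-5k).
\]
The summands of each inner sum are supported in disjoint discs, so that sum is $K_{ij}$-Lipschitz in $x_j$. Hence $(A,B,H,0)\in\fC$. Near the point with $y=0$ and $x_j=5k$ for all $j$, its iteration map $T$ is affine with linear part $T^{(k)}$.

Suppose that $T$ is $q'$-Lipschitz in a norm $\norm\cdot'$. Small increments at these points give $\norm{T^{(k)}z}'\le q'\norm z'$ for all $k$ and $z$. Therefore $\norm{z^k}'\le(q')^k\norm{z^0}'$. The vectors $z^k$ lie in a finite-dimensional space, where all norms are equivalent. Thus $q'\ge q_\star$.
\end{proof}

\subsection{Convergence thresholds}

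The two theorems decide when the component bounds guarantee convergence.

\begin{corollary}[Exact convergence criterion]\label{cor:criterion}
Let $\ell<1$ and $\dim\cX_i\ge2$ for all $i$. Suppose that one point attains all the maxima defining $\Gamma(1)$. Then \eqref{eq:alg} converges for every problem in $\fC$ and every initial point if and only if $\rho(\Gamma(1)K)<1$. For $n=1$ the supposition is automatic, and the criterion is
\begin{equation}\label{eq:criterion}
\alpha\beta L_H\,|1+\theta-\theta\xi|<d_A(\xi)\,d_B(\xi)\qquad\text{for all }|\xi|=1 .
\end{equation}
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:gain} and Theorem~\ref{thm:upper}. If the criterion fails, then $q_\star\ge1$, and part~2 of Theorem~\ref{thm:lower} applies with $q=1$. If $\xi\ne1$, the orbit $\xi^{-k}z^0$ does not converge. If $\xi=1$, then $z^0$ is a nonzero fixed point, so $H+AB$ is singular on the finite-dimensional space $\cE:=\bigoplus_i\cE_i$. Both $\cE$ and $\cE^\perp$ are invariant under $H+AB$, so some $b\in\cE$ lies outside its range. For this $b$, the continuous map $T$ has no fixed point, and no orbit converges.
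\end{proof}

The assumption $\ell<1$ is itself necessary. If $\ell=1$, then $\fC$ contains a linear problem with $H=0$ and with $A_i=0$ or $B_i=0$ for some $i$. It has no solution when $b_i\ne0$.

\begin{corollary}[Conservatism of the gain matrix]\label{cor:gap}
For $\theta\in[-1,0]$, one has $q_\star=\rho(L_\theta)$. For $\theta\in(0,1]$, one has $\gamma_i(q)<\widehat\gamma_i(q)$ for all $i$ and $q>\ell$. In this case $q_\star\le\rho(L_\theta)$, with strict inequality whenever $K$ is irreducible.
\end{corollary}

\begin{proof}
On $|\xi|=t=1/q$ we have
\[
|m_\theta(\xi)|\le1+\theta+|\theta|t,\qquad d_{A,i}(\xi)\ge1/\ell_{A,i}-t,\qquad d_{B,i}(\xi)\ge1/\ell_{B,i}-t .
\]
For $\theta\in[-1,0]$, all three are equalities at $\xi=t$, so $\gamma_i=\widehat\gamma_i$. For $\theta>0$, the first is an equality only at $\xi=-t$. There the other two are strict, because $|\zeta+t|>|\zeta|$ when $\re\zeta>0$. Hence $\gamma_i<\widehat\gamma_i$. Lemma~\ref{lem:comparison} now gives the equality and the nonstrict inequality. If $\theta>0$ and $K$ is irreducible, then $\rho(\widehat\Gamma_\theta(q_\star)K)>\rho(\Gamma(q_\star)K)=1$. By continuity, $\rho(\widehat\Gamma_\theta(q)K)>1$ for some $q>q_\star$, and then $\rho(L_\theta)\ge q$.
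\end{proof}

For strongly monotone factors the regions are half-planes, and the threshold simplifies.

\begin{corollary}[Strong-monotonicity threshold]\label{cor:strong}
Let $\mu_{A,i},\mu_{B,i}>0$, $\ell_{A,i}=1/a_{A,i}$, and $\ell_{B,i}=1/a_{B,i}$. Then
\begin{equation}\label{eq:stronggain}
\gamma_i(1)=\max_{0\le\tau\le2}\frac{\sqrt{1+2\theta(1+\theta)\tau}}{(\mu_{A,i}+\tau/\alpha_i)(\mu_{B,i}+\tau/\beta_i)} .
\end{equation}
This equals $1/(\mu_{A,i}\mu_{B,i})$ if and only if
\begin{equation}\label{eq:steps}
\theta(1+\theta)\le\frac1{\alpha_i\mu_{A,i}}+\frac1{\beta_i\mu_{B,i}} .
\end{equation}
Suppose that \eqref{eq:steps} holds at every port. If
\begin{equation}\label{eq:solvable}
\rho\Bigl(\diag\bigl(1/(\mu_{A,i}\mu_{B,i})\bigr)K\Bigr)<1,
\end{equation}
then $q_\star<1$. If \eqref{eq:solvable} fails and all $\dim\cX_i\ge2$, then $\fC$ contains a problem without a solution.
\end{corollary}

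\begin{proof}
Put $\tau=1-\re\xi$ in \eqref{eq:gain} to obtain \eqref{eq:stronggain}. If the maximum is attained at $\tau=0$, the sign of the derivative there gives \eqref{eq:steps}. Conversely, \eqref{eq:steps} implies
\[
\sqrt{1+2\theta(1+\theta)\tau}\le1+\theta(1+\theta)\tau
\le\Bigl(1+\frac{\tau}{\alpha_i\mu_{A,i}}\Bigr)\Bigl(1+\frac{\tau}{\beta_i\mu_{B,i}}\Bigr),
\]
so the maximum is attained at $\xi=1$. The last two claims follow from Lemma~\ref{lem:gain} and the case $\xi=1$ in the proof of Corollary~\ref{cor:criterion}.
\end{proof}

For the reflected iteration $\theta=1$ with $\alpha\mu_A\le1$ and $\beta\mu_B\le1$, the admissible coupling is therefore $L_H<\mu_A\mu_B$. This is three times the range given by \eqref{eq:old}.

\section{Convergence of coupled convex equilibria beyond contraction}\label{sec:convex}

In this section $n=1$, $A=\partial g$, and $B=\partial f$. The functions $g,f$ are proper, lower semicontinuous, and strongly convex with moduli $\mu_A,\mu_B>0$, and we take $\ell_A=1/a_A$ and $\ell_B=1/a_B$. This covers all subdifferentials with contractive resolvents. Indeed, a proximity operator is the gradient of a convex function, so by the Baillon--Haddad theorem \cite[Corollary~18.17]{BC} an $\ell_A$-Lipschitz one is $1/\ell_A$-cocoercive.

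We show that cyclic monotonicity allows the regions $\cG_A,\cG_B$ in \eqref{eq:criterion} to be replaced by the single points $a_A,a_B$. Define $\Lambda>0$ by
\begin{equation}\label{eq:Lambda}
\frac1\Lambda:=\max_{|\xi|=1}\frac{|m_\theta(\xi)|}{|a_A-\xi|\,|a_B-\xi|}.
\end{equation}

\subsection{Inequalities along trajectories}

Sequences with lower indices start at $k=1$ and vanish for $k\le0$. Let $(Sy)_k:=y_{k-1}$ be the delay, and put $\inner yr_N:=\sum_{k=1}^N\inner{y_k}{r_k}$, with seminorm $\norm\cdot_N$. In the next two lemmas, $\varphi$ is a proper lower semicontinuous convex function with $\min\varphi=\varphi(0)=0$, and $r_k\in\partial\varphi(y_k)$ for all $k$. The first lemma is a special case of the classical multiplier inequalities of \cite{WB,ZF}.

\begin{lemma}\label{lem:ZF}
If $c_0\ge c_1\ge0$ and $c_0'\ge c_1'\ge0$, then $\inner{(c_0'-c_1'S)r}{(c_0-c_1S)y}_N\ge0$.
\end{lemma}

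\begin{proof}
Both filters are nonnegative combinations of $1$ and $1-S$, so four cases suffice. Monotonicity gives $\inner ry_N\ge0$ and $\inner{(1-S)r}{(1-S)y}_N\ge0$. The subgradient inequalities for $\varphi$ and its conjugate telescope to $\inner r{(1-S)y}_N\ge\varphi(y_N)\ge0$ and $\inner{(1-S)r}y_N\ge\varphi^*(r_N)\ge0$.
\end{proof}

\begin{lemma}[Filtered gain of the first row]\label{lem:filtered}
Let $u:=(a_A-S)y+r$. Then $\Lambda\norm{m_\theta(S)y}_N\le\norm{(a_B-S)u}_N$ for every $N$.
\end{lemma}

\begin{proof}
Put $Q(\xi):=(a_A-\xi)(a_B-\xi)$. On the unit circle, $|Q|^2-\Lambda^2|m_\theta|^2$ is a nonnegative cosine polynomial of degree two, in which $\xi^2$ has coefficient $a_Aa_B$. By the Fej\'er--Riesz theorem it equals $|F|^2$ for a real polynomial $F=F_0+F_1\xi+F_2\xi^2$, and necessarily $F_0F_2=a_Aa_B$. After reversing the coefficients and changing the sign if needed, $F_2\ge\sqrt{a_Aa_B}>1$. With $\epsilon:=(a_Aa_B)^{-1/2}$, the monic polynomial $E:=F/F_2$ satisfies
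\begin{equation}\label{eq:E}
|E|^2+\Lambda^2|m_\theta|^2\le|Q|^2,\qquad |E|\le\epsilon|Q|\qquad(|\xi|=1).
\end{equation}

Since $Q$ is also monic, $M:=Q-E$ has the form $c_0-c_1\xi$. By \eqref{eq:E}, $c_0-c_1=M(1)\ge0$ and
\[
2c_1=M(-1)-M(1)\ge(1-\epsilon)(a_A+1)(a_B+1)-(1+\epsilon)(a_A-1)(a_B-1).
\]
The right-hand side is nonnegative, because
\[
\frac{1-\epsilon}{1+\epsilon}=\frac{\sqrt{a_Aa_B}-1}{\sqrt{a_Aa_B}+1}
\ge\min\Bigl\{\frac{a_A-1}{a_A+1},\frac{a_B-1}{a_B+1}\Bigr\}
\ge\frac{(a_A-1)(a_B-1)}{(a_A+1)(a_B+1)}.
\]
Thus Lemma~\ref{lem:ZF} gives $\inner{(a_B-S)r}{M(S)y}_N\ge0$. Since $(a_B-S)u=Q(S)y+(a_B-S)r$,
\begin{align*}
\norm{(a_B-S)u}_N^2&\ge2\inner{(a_B-S)u}{M(S)y}_N-\norm{M(S)y}_N^2\\
&\ge2\inner{Q(S)y}{M(S)y}_N-\norm{M(S)y}_N^2=\norm{Q(S)y}_N^2-\norm{E(S)y}_N^2 .
\end{align*}

It remains to bound the last difference. Let $\tilde y$ agree with $y$ up to time $N$ and satisfy $(Q(S)\tilde y)_k=0$ for $k>N$. The zeros of $Q$ lie outside the closed unit disc, so $\tilde y$ is square summable. Parseval's identity and \eqref{eq:E} give
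\[
\norm{E(S)y}_N^2+\Lambda^2\norm{m_\theta(S)y}_N^2
\le\norm{E(S)\tilde y}_{\ell^2}^2+\Lambda^2\norm{m_\theta(S)\tilde y}_{\ell^2}^2
\le\norm{Q(S)\tilde y}_{\ell^2}^2=\norm{Q(S)y}_N^2 ,
\]
which completes the proof.
\end{proof}

\subsection{The exact convex threshold}

The remaining ingredient is the Lipschitz inequality for $H$ between consecutive iterates. Constraints of this kind were used for monotone games in \cite{ZBLG}.

\begin{theorem}[Exact threshold for subdifferential factors]\label{thm:convex}
Let $\theta\in\R$ and $\alpha,\beta>0$. If
\begin{equation}\label{eq:convex}
\alpha\beta L_H<\Lambda,
\end{equation}
then there is $C>1$, depending only on $\alpha,\beta,\theta,\mu_A,\mu_B,L_H$, with the following property. For all $g,f$ as above, all $L_H$-Lipschitz $H$, and all $b$, the map $T$ has a unique fixed point $z^\star$, and every orbit satisfies
\[
\norm{z^k-z^\star}^2\le C(1-1/C)^k\norm{z^0-z^\star}^2 .
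\]
If \eqref{eq:convex} fails and $\dim\cX\ge2$, then the iteration has a nonconvergent orbit for $g=\frac{\mu_A}2\norm\cdot^2$, $f=\frac{\mu_B}2\norm\cdot^2$, some linear $H$ with $\norm H\le L_H$, and some $b$.
\end{theorem}

\begin{proof}
Taking $\xi=1$ in \eqref{eq:Lambda} gives $\Lambda\le\alpha\beta\mu_A\mu_B$. Under \eqref{eq:convex}, the map $x\mapsto B^{-1}A^{-1}(b-Hx)$ is therefore a contraction. Hence the lifted system has a unique solution $z^\star=(y^\star,x^\star)$. The functions
\begin{align*}
g_0(y)&:=\alpha\bigl(g(y^\star+y)-g(y^\star)-\inner{b-Hx^\star}y-\tfrac{\mu_A}2\norm y^2\bigr),\\
f_0(x)&:=\beta\bigl(f(x^\star+x)-f(x^\star)-\inner{y^\star}x-\tfrac{\mu_B}2\norm x^2\bigr)
\end{align*}
are convex and attain the minimum value zero at the origin.

For $k\ge1$, put $y_k:=y^k-y^\star$, $x_k:=x^k-x^\star$, and $h_k:=Hx^k-Hx^\star$. By \eqref{eq:alg}, there are $r_k\in\partial g_0(y_k)$ and $r_k'\in\partial f_0(x_k)$ such that
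\begin{equation}\label{eq:loop}
u:=(a_A-S)y+r=-\alpha Sh+p,\qquad
w:=(a_B-S)x+r'=\beta m_\theta(S)y+p' .
\end{equation}
The sequences $p,p'$ carry the initial condition. They vanish for $k\ge2$, and
\[
p_1=y^0-y^\star-\alpha(Hx^0-Hx^\star),\qquad p_1'=x^0-x^\star-\beta\theta(y^0-y^\star).
\]
Lemma~\ref{lem:ZF} gives $\inner r{(a_A-S)y}_N\ge0$ and $\inner{r'}{(a_B-S)x}_N\ge0$. Therefore
\begin{equation}\label{eq:rows}
\norm{(a_A-S)y}_N\le\norm u_N,\qquad X_N:=\norm{(a_B-S)x}_N\le\norm w_N .
\end{equation}
Expanding the squares shows that
\[
X_N^2=a_B\sum_{k=1}^N\norm{x_k-x_{k-1}}^2+(a_B-1)^2\sum_{k=1}^{N-1}\norm{x_k}^2+a_B(a_B-1)\norm{x_N}^2 .
\]
The same expansion holds for $h$. Its coefficients are nonnegative, while $\norm{h_k}\le L_H\norm{x_k}$ and $\norm{h_k-h_{k-1}}\le L_H\norm{x_k-x_{k-1}}$. Hence $\norm{(a_B-S)Sh}_N\le\norm{(a_B-S)h}_N\le L_HX_N$. Combining this with \eqref{eq:loop}, \eqref{eq:rows}, and Lemma~\ref{lem:filtered}, we get
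\[
X_N\le\frac\beta\Lambda\norm{(a_B-S)u}_N+\norm{p'_1}
\le\frac{\alpha\beta L_H}\Lambda X_N+\frac{\beta(a_B+1)}\Lambda\norm{p_1}+\norm{p_1'} .
\]
By \eqref{eq:convex}, $X_N$ is at most a constant times $\norm{z^0-z^\star}$, uniformly in $N$. Moreover, $(a_B-1)\norm x_N\le X_N$ and $(a_A-1)\norm y_N\le\alpha L_H\norm x_N+\norm{p_1}$. So there is $C>1$, with the stated dependence, such that $\sum_{j\ge0}\norm{z^j-z^\star}^2\le C\norm{z^0-z^\star}^2$ for every orbit.

Let $\Sigma_k:=\sum_{j\ge k}\norm{z^j-z^\star}^2$. Restarting the orbit at $z^k$ gives $\Sigma_k\le C(\Sigma_k-\Sigma_{k+1})$. Thus $\Sigma_{k+1}\le(1-1/C)\Sigma_k$, which proves the linear estimate.

For the converse we use a rotation of the type considered in \cite[Section~4.2]{QWC}. Let $\xi$ attain the maximum in \eqref{eq:Lambda}. On a plane $\cE\cong\CC$, let $H$ be multiplication by
\[
-\frac{(a_A-\xi)(a_B-\xi)}{\alpha\beta\,\xi\,m_\theta(\xi)},
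\]
and let $H=0$ on $\cE^\perp$. Then $\norm H=\Lambda/(\alpha\beta)\le L_H$. For $b=0$, formula \eqref{eq:mode} with $u_1=1$, $\zeta_A=a_A$, and $\zeta_B=a_B$ gives the orbit $\xi^{-k}z^0$. It does not converge if $\xi\ne1$. If $\xi=1$, then $H+AB$ vanishes on $\cE$ and preserves $\cE^\perp$. In that case \eqref{eq:problem} has no solution for $0\ne b\in\cE$, and no orbit converges.
\end{proof}

\begin{corollary}\label{cor:convex}
Condition \eqref{eq:convex} coincides with $L_H<\mu_A\mu_B$ if and only if
\[
\theta(1+\theta)\le\lambda_A+\lambda_B,\qquad
\lambda_A:=\frac{1+\alpha\mu_A}{(\alpha\mu_A)^2},\quad\lambda_B:=\frac{1+\beta\mu_B}{(\beta\mu_B)^2}.
\]
\end{corollary}

\begin{proof}
With $\tau=1-\re\xi$, definition \eqref{eq:Lambda} becomes
\[
\Bigl(\frac{\alpha\beta\mu_A\mu_B}\Lambda\Bigr)^2=\max_{0\le\tau\le2}\frac{1+2\theta(1+\theta)\tau}{(1+2\lambda_A\tau)(1+2\lambda_B\tau)} .
\]
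Comparing the linear terms of the numerator and denominator shows that the maximum equals one exactly under the stated inequality.
\end{proof}

\begin{remark}[Convergence without a common contraction norm]
Since $|a-\xi|\ge a-\re\xi$, with equality only for real $\xi$, we have $\Lambda/(\alpha\beta)\ge1/\gamma(1)$. The inequality is strict unless the maximum defining $\gamma(1)$ is attained at $\xi=1$ or $\xi=-1$.

This additional range cannot be reached by a contraction norm common to all convex problems. Take the orbit \eqref{eq:mode} with $q=q_\star$. At step $k$, let $g$ equal $(\re\zeta_A-1)\norm\cdot^2/(2\alpha)$ on the line $\R y^{k+1}$ and $+\infty$ elsewhere. Then $g$ is $\mu_A$-strongly convex and $\prox_{\alpha g}(\zeta_Ay^{k+1})=y^{k+1}$. Choose $f$ similarly. Each step of the orbit is then a step for a convex problem whose map $T$ fixes the origin. Hence a common norm cannot give a factor below $q_\star$, and $q_\star\ge1$ once $L_H\ge1/\gamma(1)$.
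\end{remark}

\subsection{Example: calibration of the thresholds}

We evaluate the results for the parameters of \cite[Section~4.2]{QWC}, namely $\alpha=\beta=1$ and $\ell_A=\ell_B=1/3$. Table~\ref{tab:thresholds} lists the thresholds for the reflected iteration. For $L_H\ge4$, a solution need not exist.

\begin{table}[ht]
\centering
\caption{Supremum of the admissible $L_H$ for $\theta=1$. The last three values are exact thresholds for their classes.}
\label{tab:thresholds}
\begin{tabular}{@{}lll@{}}
\toprule
factors & result & threshold\\
\midrule
any class below & gain matrix \eqref{eq:old} & $4/3\approx1.33$\\
monotone, resolvent bounds only & Corollary~\ref{cor:criterion} & $\approx1.94$\\
$2$-strongly monotone & Corollaries~\ref{cor:criterion} and~\ref{cor:strong} & $(7/3)^{3/2}\approx3.56$\\
subdifferentials of $2$-strongly convex functions & Theorem~\ref{thm:convex} & $\sqrt{15}\approx3.87$\\
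\bottomrule
\end{tabular}
\end{table}

Now let $\mu_A=\mu_B=2$ and $L_H=1$. At $\theta=0,\frac12,1$, the gain-matrix factors are approximately $0.589$, $0.760$, and $0.889$. The optimal factors are approximately $0.589$, $0.507$, and $0.537$. For these data, positive extrapolation improves the worst-case rate even though it worsens the gain-matrix bound.

\section*{Conclusions and future work}

Evaluating the two resolvent gains and the extrapolation factor at a common phase gives the optimal contraction factor of the triangular splitting. For one port, linear problems in the plane are the worst case, and convergence of the whole class is equivalent to contraction in a single Hilbert norm. For subdifferential factors, the exact convergence threshold is the one set by isotropic quadratics with a rotational coupling.

Two questions are not settled here. When several ports attain their gains at different phases, $q_\star$ is the exact contraction factor, but we have not shown that $q_\star<1$ is necessary for convergence. For subdifferential factors, Theorem~\ref{thm:convex} treats one port and identifies the threshold, but not the best asymptotic rate below it.

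\appendix
\section{Two standard constructions}\label{app:tools}

The discrete-time Kalman--Yakubovich--Popov lemma \cite[Theorem~2]{Ran} states the following. Let $(U,W)$ be a controllable pair of real matrices such that $U$ has no eigenvalue on the unit circle, and let $\Pi$ be real symmetric. Then
\[
\begin{bmatrix}(e^{\ii\omega}I-U)^{-1}W\\I\end{bmatrix}^*\Pi
\begin{bmatrix}(e^{\ii\omega}I-U)^{-1}W\\I\end{bmatrix}\preceq0\qquad\text{for all }\omega\in\R
\]
if and only if there is a real symmetric $P$ with
\[
\Pi+\begin{bmatrix}U\T PU-P&U\T PW\\W\T PU&W\T PW\end{bmatrix}\preceq0 .
\]

\begin{lemma}\label{lem:kyp}
Let $t>0$, and let $\cF(z,z^+,h)$ be a Hermitian form with real coefficients on $\CC^2\times\CC^2\times\CC$. Suppose that $\cF(\xi z^+,z^+,h)\ge0$ whenever $|\xi|=t$. Then there is a real symmetric $P$ such that $\cF(z,z^+,h)+z\T Pz-t^2(z^+)\T Pz^+\ge0$ for all real arguments.
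\end{lemma}

\begin{proof}
Take the state $z$, the input $(tz^+,h)$, and the controllable pair $U=0$, $W=[\,I_2\ \ 0\,]$. Let $\Pi$ be the matrix of $-\cF$ in these variables. The frequency condition concerns the vectors with $z=te^{-\ii\omega}z^+$, so it is the hypothesis. The matrix inequality is the conclusion.
\end{proof}

The next lemma is the Schur test, with the weights used in \cite[Appendix~A]{QWC}.

\begin{lemma}\label{lem:schur}
Let $Z$ be a nonnegative square matrix. Suppose that $\rho(Z)<1$, or that $Z$ is irreducible and $\rho(Z)=1$. Then there are $\omega_i>0$ such that $\sum_i\omega_i(Zu)_i^2\le\sum_i\omega_iu_i^2$ for all real $u$.
\end{lemma}

\begin{proof}
There are positive vectors $r,s$ with $Zr\le r$ and $Z\T s\le s$. In the first case take $(I-Z)^{-1}\mathbf 1$ and $(I-Z\T)^{-1}\mathbf 1$, and in the second take the Perron vectors. Cauchy--Schwarz gives $(Zu)_i^2\le r_i\sum_jZ_{ij}u_j^2/r_j$. Multiply by $\omega_i:=s_i/r_i$ and sum over $i$.
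\end{proof}

\section{Details for the numerical values}\label{app:numbers}

\paragraph{Thresholds.}
Let $\theta=1$ and $c=\re\xi$, so that $|m_1(\xi)|^2=5-4c$ on the unit circle. For $\mu_A=\mu_B=0$, formula \eqref{eq:distance} gives $d^2=4$ for $c\ge1/3$ and $d^2=10-2c-4\sqrt{2(1-c^2)}$ otherwise. The minimum of $d^2/\sqrt{5-4c}$ is approximately $1.94$. The other two thresholds are the minima over $\tau\in[0,2]$ of $(2+\tau)^2/\sqrt{1+4\tau}$ and $(4+6\tau)/\sqrt{1+4\tau}$. They are attained at $\tau=1/3$ and $\tau=1/6$.

\paragraph{Factors.}
Put $t=1/q$ and $X=3-\re\xi\in[3-t,3+t]$. Equation \eqref{eq:intro-root} reads $\max_Xt^2|m_\theta|^2/X^4=1$. For $\theta=0$, this is $(3-t)^2=t$. For $\theta=\frac12$, we have $|m_\theta|^2=(6X+t^2-9)/4$. At the root the maximum is interior, with $t^2=9-9X/2$ and $16X^3+27X=54$. For $\theta=1$, we have $|m_\theta|^2=4X+t^2-8$. The maximum is again interior, with $t^2=8-3X$ and $X^3+3X=8$.

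\end{document}
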